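# HOW A BILEVEL PROGRAM CAN DEPEND ON SETS OF IRRELEVANT DATA

Claude

*Autonomous unpublished manuscript*

**Abstract.** Macal and Hurter showed that one inactive lower level constraint can destroy global optimality in a bilevel program. Dempe and Lohse showed the same for one unused variable. We ask what can happen when there are many such constraints and an arbitrary subset is imposed. For optimistic programs with a convex lower level problem in $m$ variables, the optimal value, as a function of the subset, obeys a Helly-type law, which we call having width at most $m$. We prove that it obeys no other law. For $m\ge3$, every set function of width at most $m-1$ already comes from a linear bilevel program with $m$ follower variables, and $m-1$ cannot be replaced by $m$. In a linear bilevel program, a global optimum survives the deletion of all inactive lower level constraints. For partial deletions, every pattern of survival and loss occurs, in suitable dimensions, on an open set of data. The second part treats sets of variables of a linear lower level problem.

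## 1. Introduction

In a bilevel program a leader chooses $x\in\mathbb R^n$, and a follower answers with an optimal solution $y\in\mathbb R^m$ of a problem depending on $x$; see [7]. We study how the outcome depends on which constraints the follower must respect. Let $P=\{1,\dots,p\}$, and for $S\subseteq P$ put

$$\Psi_S(x):=\operatorname*{Argmin}_y\{f(x,y): g(x,y)\le0,\ h_i(x,y)\le0\ (i\in S)\}.\tag{1.1}$$

The components of $g$ are the *permanent* constraints, and the $h_i$ are the *optional* ones. The *reduced problem* for $S$ is

$$v(S):=\min_{x,y}\{F(x,y):x\in X,\ y\in\Psi_S(x)\},\tag{1.2}$$

where $X$ is closed. We assume throughout that these minima are attained, and we call $v:2^P\to\mathbb R$ the *profile* of the program. The program is *linear* if $F,f,g,h_i$ are affine and $X$ is a polyhedron.

In single-level optimization the profile is nondecreasing, and constraint generation rests on this fact. Macal and Hurter [11] found that a lower level constraint can decrease $v$ even though it is inactive at the previous optimum. Dempe and Lohse [8] proved that local optimality survives if the solution set mapping is inner semicontinuous. They also showed that a new variable can destroy global optimality. The resulting difficulties for presolving are discussed in [10, 12].

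These results show that monotonicity fails, but they do not say what replaces it. We therefore ask: *which set functions are profiles?* To our knowledge this has not been considered. Questions of this type go back to Saari [13], who determined how election rankings can vary over all subsets of the candidates.

For a convex lower level problem the answer is a single law. Its necessity follows from the standard use of Helly's theorem in optimization [1, 6]. In the linear case the same fact underlies the enumeration of follower bases [5, 9]. Our contribution lies in the converse theorems. Known representation theorems prescribe one feasible set [3] or one value function of $x$ [4]. Here $2^p$ problems with common data must be controlled at once, with a given number of follower variables. Our constructions drive the leader to vertices, a familiar device (cf. [2]). The numbers of leader variables and of permanent constraints or columns are not restricted, and may be exponential in $p$.

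Subsection 2.1 characterizes the profiles for convex lower level problems, and determines which restarts make constraint generation exact. Subsection 2.2 shows that linear programs realize the same profiles with one more follower variable (and at least three). It also shows that the resulting patterns of optimality do not rely on degeneracy. Section 3 deals with optional variables, where the answer depends on whether the leader controls the costs or the right-hand side.

## 2. Sets of irrelevant constraints

For $B\subseteq T\subseteq P$ write $[B,T]:=\{S:B\subseteq S\subseteq T\}$.

**Definition 2.1.** A function $v:2^P\to\mathbb R$ has *width at most $k$* if every $T\subseteq P$ has a subset $B$ with $|B|\le k$ and

$$v(S)\le v(T)\quad\text{for all }S\in[B,T].\tag{2.1}$$

The width of a family $\mathcal H\subseteq2^P$ is the width of the function $v_{\mathcal H}$ which equals $0$ on $\mathcal H$ and $-1$ elsewhere.

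The functions of width $0$ are the nondecreasing ones. Every function has width at most $p$.

**Definition 2.2.** Let $z^0=(x^0,y^0)$ be feasible for (1.2) with $S=\emptyset$. The optional constraints are *irrelevant at $z^0$* if $h_i(z^0)<0$ for all $i\in P$. Then $z^0$ is feasible for every reduced problem. A set $S$ is *harmless* if $z^0$ is a global optimal solution of the reduced problem for $S$.

Adding a constant to $F$ shifts the profile. In all constructions we therefore assume $\max v=0$.

**Lemma 2.3.** *A function with $\max v=0$ has width at most $k$ if and only if there are finitely many triples $(B_j,T_j,w_j)$, $j\in J$, with $B_j\subseteq T_j\subseteq P$, $|B_j|\le k$, $w_j<0$ and*

$$v(S)=\min\big(\{0\}\cup\{w_j:S\in[B_j,T_j]\}\big).\tag{2.2}$$

*Proof.* If the width is at most $k$, take the triples $(B,T,v(T))$ with $v(T)<0$ and $B$ as in (2.1). Conversely, let (2.2) hold. If $v(T)=0$, take $B=\emptyset$. Otherwise take $B=B_j$ for an index attaining the minimum at $T$. □

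The following data are used in all constructions. For $k\ge1$ and $i\in P$ let

$$a_i:=\frac{(1,i,\dots,i^{k-1})^\top}{1+i+\dots+i^{k-1}}\in\mathbb R^k .$$

Any $k$ or fewer of these vectors are linearly independent. Moreover $a_i^\top\mathbf 1=1$ and $|a_i^\top y|\le\|y\|_\infty$, where $\mathbf 1$ is the vector of ones.

Add an index $0\notin J$ with $(B_0,T_0,w_0)=(\emptyset,P,0)$. Let $\Delta$ be the standard simplex with vertices $e_j$, $j\in J\cup\{0\}$. Let $u_j$ be a convex combination of the $a_i$, $i\in B_j$, with all weights positive, and let $u_j=0$ if $B_j=\emptyset$. Finally put

$$\beta_{ij}:=\begin{cases}0,&i\in B_j,\\-3,&i\in T_j\setminus B_j,\\6i,&i\notin T_j.\end{cases}$$

### 2.1. Convex lower level problems

We call the lower level problem *convex* if $f(x,\cdot)$ and all its constraint functions are convex in $y$ for each $x\in X$.

**Theorem 2.4.** *Let $m\ge1$.*

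(i) *If the lower level problem is convex and has $m$ variables, the profile has width at most $m$.*

(ii) *Every function $v$ of width at most $m$ is the profile of such a program. One can take $X$ to be a simplex, $F$ and $f$ quadratic, $f$ strongly convex in $y$, and the $h_i$ affine. No permanent constraints are needed, and the optional ones are irrelevant at a point $z^0$ with $F(z^0)=\max v$.*

*Proof.* (i) Let $(\bar x,\bar y)$ be optimal for $T$. The convex sets

$$D:=\{y:g(\bar x,y)\le0,\ f(\bar x,y)<f(\bar x,\bar y)\},\qquad D_i:=\{y:h_i(\bar x,y)\le0\}\quad(i\in T)$$

have no common point. By Helly's theorem, some $m+1$ or fewer of them have no common point. The set $D$ is among these, because $\bar y$ lies in every $D_i$. Let $B$ index the others. For $S\in[B,T]$ we have $\bar y\in\Psi_S(\bar x)$, and so $v(S)\le v(T)$.

(ii) Take $k=m$, $X=\Delta$ and $\beta_i(x):=\sum_j\beta_{ij}x_j$. The follower solves

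$$\min_y\Big\{\big\|y+\sum_jx_ju_j\big\|_2^2:\ a_i^\top y\ge\beta_i(x)\ (i\in S)\Big\}.$$

Large multiples of $\mathbf 1$ are strictly feasible. Hence there is a unique solution $y_S(x)$, and it is continuous in $x$.

At $x=e_j$ the point $y=0$ is feasible exactly when $S\subseteq T_j$. It is then optimal exactly when $u_j\in\operatorname{cone}\{a_i:i\in S\cap B_j\}$. By linear independence,

$$y_S(e_j)=0\iff S\in[B_j,T_j].\tag{2.3}$$

Let $F(x,y):=w^\top x+K(\|y\|_2^2+1-\|x\|_2^2)$ with $K\ge W:=\max_j|w_j|$. By (2.2) and (2.3), the value $v(S)$ is attained at a feasible point $(e_j,0)$.

For the lower bound, let $\Delta_j$ be the compact set of those $x\in\Delta$ for which $x_j$ is a largest coordinate. On $\Delta_j$ we have $1-\|x\|_2^2\ge1-x_j$. If $S\in[B_j,T_j]$, then for $x\in\Delta_j$

$$F\ge w_j-W(1-x_j)+K(1-x_j)\ge v(S).$$

If $S\notin[B_j,T_j]$, the continuous function $\|y_S(x)\|_2^2+1-\|x\|_2^2$ is positive on $\Delta_j$ by (2.3). For large $K$ it follows that $F(x,y_S(x))\ge0\ge v(S)$ there. One $K$ serves for the finitely many pairs $(j,S)$. Finally, take $z^0=(e_0,0)$. □

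**Corollary 2.5.** *A nonempty family $\mathcal H\subseteq 2^P$ is the family of harmless sets of a program with a convex lower level problem in $m$ variables if and only if it obeys the following rule:*

*If every subset of $T$ with at most $m$ elements lies in a member of $\mathcal H$ contained in $T$, then $T\in\mathcal H$.*

*Proof.* The rule says that $\mathcal H$ has width at most $m$. If $T$ is not harmless, then $v(T)<F(z^0)$, and the interval in (2.1) contains no harmless set. For the converse, realize $v_{\mathcal H}$. □

In particular, an optimum which survives every addition of at most $m$ of the irrelevant constraints survives every addition. For $m=1$ the nonempty families that occur are exactly those closed under unions. In general they are, after complementation, the solution sets of what are called $m$-quasi-Horn formulas in Boolean logic.

Now consider *constraint generation*. It starts with some set $S$ and solves the reduced problem globally. If the solution violates optional constraints, at least one of these is added and the step is repeated. Otherwise the run stops, at a point which is feasible for the full problem.

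**Corollary 2.6.** *Let $\mathcal C$ be a nonempty family of starting sets. If every subset of $P$ with at most $m$ elements lies in a member of $\mathcal C$, then for every program with a convex lower level problem in $m$ variables, one of the runs ends at a global optimum of the full problem. Otherwise all runs fail for some linear program with $m$ follower variables.*

*Proof.* Take $B$ from (2.1) for $T=P$. A run whose starting set contains $B$ stays in $[B,P]$. Its final value is therefore at most $v(P)$.

Conversely, suppose that $B=\{1,\dots,b\}$, $1\le b\le m$, lies in no member of $\mathcal C$. Let the follower minimize $\mathbf 1^\top y$ subject to $y\ge0$. The optional constraints are $y_i\ge2x-1$ for $i\in B$, and $y_1\ge-1$ for $i\notin B$. Let $X=[0,1]$ and $F=(b-\frac12)x-\mathbf 1^\top y$. If $B\not\subseteq S$, then $F\ge x/2$ at all feasible points, so the run stops at the origin. But $v(P)=-\frac12$. □

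For $p>m$ one may thus split $P$ into $m+1$ blocks and omit each block once. No choice of $m$ proper subsets of $P$ suffices.

**Remark 2.7.** Let the optional constraints of a convex lower level problem be added in uniformly random order. Given the set $T$ of the first $s$ constraints, the last one is uniformly distributed in $T$. It can have decreased the value only if it belongs to the set $B$ of (2.1). This is backwards analysis [14], and it bounds the expected number of decreases by $\sum_{s=1}^p\min\{1,m/s\}$. By Theorem 2.4(ii) the bound is attained: let $-v(S)$ be the sum of the $\min\{m,|S|\}$ largest elements of $S$.

### 2.2. Linear bilevel programs

Suppose that every inactive lower level constraint is optional. Then the usual tangent cone argument gives one further law.

**Proposition 2.8.** *In a linear program, let the optional constraints be irrelevant at $z^0$ and let all permanent constraints be active there. If some set $S$ is harmless, then so is $\emptyset$.*

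*Proof.* Suppose $z$ is feasible for $\emptyset$ and $F(z)<F(z^0)$. The points $z^0+\tau(z-z^0)$, $0<\tau\le1$, satisfy the permanent constraints with the same active set as $z$. By the optimality conditions of linear programming they are feasible for $\emptyset$. For small $\tau$ they satisfy all optional constraints, so they are feasible for $S$ and better than $z^0$. □

**Theorem 2.9.** *Let $m\ge3$. Every function $v$ of width at most $m-1$ is the profile of a linear program with $m$ follower variables, whose optional constraints are irrelevant at a point $z^0$ with $F(z^0)=\max v$. If $v(\emptyset)=\max v$, all permanent constraints are active at $z^0$. Otherwise all but one are.*

We first describe the program in the case $v(\emptyset)=\max v=0$. Take $k=m-1\ge2$. All $B_j$, $j\in J$, are nonempty, and the $a_i$ are distinct. We can therefore choose $u_j$ different from every $a_i$ with $i\notin B_j$.

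Let $I$ be a proper subset of $B_j$, or a singleton disjoint from $B_j$. Then $u_j$ and the $a_i$, $i\in I$, are linearly independent. Hence there is $\delta\in(0,1]$ such that each such pair $(j,I)$ has a vector $d=d(j,I)$ with

$$\|d\|_\infty\le1,\qquad u_j^\top d\le-\delta,\qquad a_i^\top d\ge\delta\quad(i\in I).$$

Put

$$L:=3/\delta,\qquad C:=6p+3,\qquad\varepsilon_0:=\delta/(2C),\qquad M:=(3L+3)/\varepsilon_0 .$$

Note that $M\ge LC$. For $x\in\mathbb R^J$ write $\lambda:=\sum_{j\in J}x_j$ and $\beta_i(x):=\sum_{j\in J}\beta_{ij}x_j$. Let $X:=\{x\ge0:\lambda\le1\}$. (If $J$ is empty, $x$ is absent and $\lambda=0$.) The follower minimizes $t$ over $(y,t)\in\mathbb R^k\times\mathbb R$ subject to

$$t\ge0,\tag{2.4}$$

$$t+y_l\le2\lambda,\quad t-y_l\le2\lambda\qquad(l=1,\dots,k),\tag{2.5}$$

$$t\ge L\,u_j^\top y+x_j-M(\lambda-x_j)\qquad(j\in J),\tag{2.6}$$

$$a_i^\top y\ge\beta_i(x)-(1-\lambda)\qquad(i\in S).\tag{2.7}$$

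The leader will be rewarded for a large $t$. At $x=e_j$ the constraints in $B_j$ together force $t\ge1$, while any constraint outside $T_j$ makes the system inconsistent. The difficulty is that, between $0$ and $e_j$, the latter constraints become satisfiable and might themselves force $t>0$. The next lemma excludes this.

**Lemma 2.10.** *Let $x\in X$ and $S\subseteq P$ be such that (2.4)–(2.7) is consistent. Then at least one of the following holds.*

(a) *Some $(y,t)$ with $t<0$ satisfies (2.5)–(2.7) strictly.*

(b) *There are $j\in J$ with $S\in[B_j,T_j]$ and a solution of (2.4)–(2.7) with $t=x_j$.*

*Proof.* If $x=0$, then $(-\frac14\mathbf 1,-\frac12)$ gives (a), since $L\ge3$. Otherwise divide $x$, $y$ and $t$ by $\lambda$. We may then assume $\lambda=1$, with (2.7) replaced by $a_i^\top y\ge\beta_i(x)-\theta$ for some $\theta\ge0$. Fix a solution $(\bar y,\bar t)$. It satisfies $\bar t\ge0$ and $\|\bar y\|_\infty\le2-\bar t$.

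Call $j\in J$ *far* if $1-x_j\ge\varepsilon_0$. All points constructed below satisfy $\|y\|_\infty\le3$ and $t\ge-1$. At such points (2.6) holds strictly for each far index, because its right-hand side is at most $3L+1-M\varepsilon_0=-2$. If all indices are far, $(\bar y+\frac12\mathbf 1,-1)$ gives (a).

Otherwise exactly one index $j$ is not far. With $\varepsilon:=1-x_j$ we have

$$|\beta_i(x)-\beta_{ij}|\le C\varepsilon<\delta/2\le\tfrac12\qquad(i\in P).\tag{2.8}$$

*Case 1: $S\in[B_j,T_j]$.* Here $\beta_i(x)\le C\varepsilon$ for $i\in S$. Since $M\ge LC$, the point $(C\varepsilon\mathbf 1,x_j)$ gives (b).

*Case 2: $S\subseteq T_j$ and $B_j\not\subseteq S$.* Take the point $(d,-1)$ with $d=d(j,B_j\cap S)$. It satisfies (2.5) strictly, and the right-hand side of (2.6) for $j$ is at most $-2$. For $i\in S\cap B_j$ we have $a_i^\top d\ge\delta>\beta_i(x)$. For $i\in S\setminus B_j$ we have $a_i^\top d\ge-1>\beta_i(x)$. Thus (a) holds.

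*Case 3: $S\not\subseteq T_j$.* Let $i$ be the largest element of $S\setminus T_j$. Every other $i'\in S$ has $\beta_{i'j}\le\beta_{ij}-6$. By (2.8),

$$\beta_{i'}(x)-\theta<\beta_i(x)-\theta-5\le a_i^\top\bar y-5\le-3 .$$

So constraint $i'$ holds strictly whenever $\|y\|_\infty\le3$. Put

$$y:=\bar y+(\bar t+\tfrac12)\,d(j,\{i\}),\qquad t:=-1.$$

Then $\|y\|_\infty\le\frac52$, so (2.5) holds strictly. Constraint $i$ holds strictly because $a_i^\top y>a_i^\top\bar y$. The right-hand side of (2.6) for $j$ is at most $\bar t-3(\bar t+\frac12)<-1$. Again (a) holds. □

*Proof of Theorem 2.9.* First let $v(\emptyset)=0$. Choose $K>0$ with $K\ge|w_j|$ for all $j$, and put

$$F:=\sum_{j\in J}(K+w_j)x_j-Kt .$$

The origin $z^0$ is feasible for every $S$, and $F(z^0)=0$. There (2.4)–(2.6) are active and (2.7) is inactive.

Let $S\in[B_j,T_j]$ and $x=e_j$. Every point feasible for the follower has $u_j^\top y\ge0$, and hence $t\ge1$. The point $(0,1)$ is feasible, so it is optimal, and it gives $F=w_j$. Thus the value $v(S)$ is attained for every $S$.

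Now take any feasible point of the reduced problem and apply Lemma 2.10. In case (a), the segment from the follower's solution to the point in (a) contains a feasible point with $t=0$. So the follower's optimal value is $0$, and $F\ge0\ge v(S)$. In case (b), the follower's optimal value is at most $x_j$, and $F\ge w_jx_j\ge w_j\ge v(S)$. Hence the profile is $v$.

If $v(\emptyset)<0$, add an element $p+1$ to $P$ and to every $T_j$. Replace each empty $B_j$, $j\in J$, by $\{p+1\}$. Then (2.2) defines a function $v'$ of width at most $k$ with $v'(\emptyset)=0$ and $v'(S\cup\{p+1\})=v(S)$. Realize $v'$ and declare constraint $p+1$ permanent. □

The point $z^0$ of this program is degenerate. The pattern of harmless sets does not depend on that.

**Theorem 2.11.** *Let $m\ge3$, and let $\mathcal H$ be a family of width at most $m-1$ with $\emptyset\in\mathcal H$. In the space of all coefficients of linear programs of a suitable fixed size with $m$ follower variables, there is a nonempty open set in which every program has a point $\hat z$ with these properties:*

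(i) *$\hat z$ is a nondegenerate vertex of the polyhedron given by all upper and lower level constraints, and it is feasible for every reduced problem;*

(ii) *the lower level constraints inactive at $\hat z$ are exactly the optional ones;*

(iii) *$\hat z$ is the unique global optimum for $S\in\mathcal H$, and it is not a global optimum for $S\notin\mathcal H$.*

*Proof.* Take the program above for $v_{\mathcal H}$ with $K=1$, so that $F=-t$. Add $k+|J|$ leader variables $s_l\in[-1,1]$, which so far occur nowhere else. Call this program $\pi_0$. Its constraint polyhedra are nonempty and bounded, so those of nearby programs are uniformly bounded. We claim that the following holds for all programs in some open neighborhood $U$ of $\pi_0$.

(A) If $S\in\mathcal H$, the perturbed constraint (2.4) is active at every feasible point of the reduced problem.

(B) If $S\notin\mathcal H$, the reduced problem has a feasible point with $F<-\frac12$.

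Suppose (A) fails for some $S$ along a sequence of programs tending to $\pi_0$. Let $(x^\nu,s^\nu,y^\nu,t^\nu)$ be the offending points. We may assume that they converge to a point $(\bar x,\bar s,\bar y,\bar t)$, which satisfies the constraints of $\pi_0$. Since $S$ lies in no interval $[B_j,T_j]$, $j\in J$, Lemma 2.10(a) applies at $\bar x$. It gives a point $(y',t')$ with $t'<0\le\bar t$. For large $\nu$ this point satisfies the perturbed constraints (2.5)–(2.7) at $(x^\nu,s^\nu)$. It is also strictly better for the follower than $(y^\nu,t^\nu)$. As (2.4) is inactive, a short step towards it is feasible. This contradicts the optimality of $(y^\nu,t^\nu)$.

For (B), choose $j\in J$ with $S\in[B_j,T_j]$, and consider any sequence of programs tending to $\pi_0$. The upper level inequalities of $\pi_0$ can be satisfied strictly. So the perturbed programs admit leader decisions tending to $(e_j,0)$. At $(e_j,0)$ the follower's feasible set in $\pi_0$ is bounded and has the strictly feasible point $(\frac1{4L}\mathbf 1,\frac32)$. Hence the perturbed lower level problems are eventually solvable, and their solutions accumulate only at solutions of the limit problem. These have $t=1$, so $F\to-1$. This proves (B).

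Now modify $\pi_0$ with a small $\eta>0$. In each constraint (2.6) and each constraint $t-y_l\le2\lambda$, add $\eta$ times a separate component of $s$ to the right-hand side. The constraints active at the origin are $x\ge0$ and (2.4)–(2.6). Their number is $2|J|+2k+1$, which is the number of variables. Their gradients are linearly independent: equality in all of them gives successively $x=0$, $t=0$, $y=0$ and $s=0$. Add to $F$ the sum of the slacks of these constraints, multiplied by $\eta$. For small $\eta$ the resulting program $\pi_1$ lies in $U$.

For every program sufficiently close to $\pi_1$, the same constraints define a nondegenerate vertex $\hat z$ near the origin. All other constraints are inactive there, and $F(\hat z)>-\frac12$. The gradients of (2.4) and (2.5) with respect to $(y,t)$ positively span $\mathbb R^m$, and this property is open. So the follower has only one feasible point at the leader's decision in $\hat z$. This gives (i) and (ii).

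The function $F-F(\hat z)$ is a unique linear combination of the slacks of the active constraints. All coefficients except that of (2.4) equal $\eta$ at $\pi_1$, and they stay positive nearby. Together with (A) and (B) this gives (iii). □

**Corollary 2.12.** *Let $z^0$ be a global optimum of a linear bilevel program, and let $P$ index all lower level constraints inactive at $z^0$. Then $\emptyset$ and $P$ are harmless. Conversely, every family containing $\emptyset$ and $P$ is the family of harmless sets for a nonempty open set of such programs.*

*Proof.* Deleting inactive constraints preserves the follower's optimality, so Proposition 2.8 applies. For the converse, use Theorem 2.11 with $m=\max\{3,p+1\}$. □

For instance, the family $\{\emptyset,P\}$ has width at most $1$. So for every $p$ there is an open set of linear programs with three follower variables and $p$ inactive lower level constraints which behave as follows. Deleting all these constraints preserves the optimum, but deleting any nonempty proper subset destroys it.

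**Example 2.13.** Neither bound in Theorems 2.9 and 2.11 can be improved. Write $c:=\nabla_yf$ and $n_i:=\nabla_yh_i$.

(a) Let $m\ge2$ and $p=m+1$. Let $\mathcal H$ consist of all sets whose size is not $m$. This family has width $m$. Suppose it is the family of harmless sets of a linear program with $m$ follower variables.

Let $|T|=m$ and let $z$ be optimal for $T$. Then $-c$ is a positive combination of linearly independent $y$-gradients of constraints active at $z$. Every $i\in T$ occurs in it, since otherwise $z$ would be feasible for the harmless set $T\setminus\{i\}$. So the combination uses exactly $T$. Thus the polyhedron $\{\mu\in\mathbb R^P_+:\sum_i\mu_in_i=-c\}$ has dimension at most one and at least $m+1\ge3$ vertices, which is impossible.

(b) Let $m=2$ and $p=3$. Let $\mathcal H$ consist of all sets except the singletons. This family has width $1$. Suppose it is realized by a linear program with all permanent constraints active at $z^0$.

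Let $z^i$ be optimal for $\{i\}$. As in (a), $-c=\mu_in_i+n_i'$ with $\mu_i>0$ and $n_i\neq0$. Here $n_i'$ is zero, or it is independent of $n_i$ and a positive multiple of the $y$-gradient of a permanent constraint active at $z^i$. So $c\ne0$, and each $n_i$ makes an angle less than $\pi$ with $-c$. Two of the $n_i$ lie on the same closed side of the line $\mathbb Rc$. After renumbering, $n_2\in\operatorname{cone}\{n_1,-c\}$, and therefore $-c\in\operatorname{cone}\{n_2,n_1'\}$.

The permanent constraint belonging to $n_1'$, if any, is active on the whole segment from $z^0$ to $z^1$. The first point of this segment at which $h_1$ or $h_2$ vanishes is then feasible for $\{1,2\}$. It is better than $z^0$, a contradiction.

Some families of width exactly $m$ do occur in linear programs, as the proof of Corollary 2.6 shows. We do not characterize them.

## 3. Sets of irrelevant variables

Now let $A$ have $r$ rows, and let $P$ index some of its columns $A_i$. Replace (1.1) by

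$$\Psi_S(x):=\operatorname*{Argmin}_y\{c(x)^\top y:Ay=b(x),\ y\ge0,\ y_i=0\ (i\in P\setminus S)\}.\tag{3.1}$$

The profile is again defined by (1.2).

**Theorem 3.1.** *If $F(x,\cdot)$ is concave for each $x$, the profile has width at most $r$.*

*Proof.* Let $(\bar x,\bar y)$ be optimal for $T$. A concave function which attains its minimum on a pointed polyhedron attains it at a vertex. So we may take $\bar y$ to be a vertex of $\Psi_T(\bar x)$. It is then a basic solution, and $B:=\{i\in P:\bar y_i>0\}$ has at most $r$ elements. For $S\in[B,T]$ the point $\bar y$ remains feasible, and hence optimal, for the follower. □

As in Corollary 2.6, column generation is therefore exact when it is restarted from sets covering all subsets of $P$ with at most $r$ elements. Here a run stops when its current $y$ is optimal for the follower with all columns present.

### 3.1. The leader controls the costs

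Let $c(x)=x$ and let $b$ be fixed.

**Theorem 3.2.** *Let $r\ge2$. Every function $v$ of width at most $r-1$ is the profile of such a program with $r$ equations. One can take $X$ and the follower's feasible set to be polytopes, and $F$ affine and independent of $x$. For some $x^0\in X$ the follower has the same unique solution for all $S$. In this solution all optional variables vanish, and $F=\max v$.*

*Proof.* Take $k=r-1$. Besides the optional variables $y_i$, use permanent variables $q_0$, $q_j$ $(j\in J)$ and $q_i'$ $(i\in P)$. All variables are nonnegative, and the $r$ equations are

$$\sum_ia_iy_i=\sum_{j\in J}u_jq_j+2\sum_ia_iq_i',\qquad q_0+\sum_{j\in J}q_j+\sum_iq_i'=1 .$$

Summing the first $k$ equations gives

$$\sum_iy_i\le\sum_{j\in J}q_j+2\sum_iq_i'\le2.\tag{3.2}$$

So the feasible set is a polytope, and the reduced feasible sets are faces of it. Let $\mu\in(0,1]$ be the smallest positive coordinate of any of its vertices.

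Put $\gamma_{ij}:=-\operatorname{sign}\beta_{ij}$ and $\gamma_i(\xi):=\sum_j\gamma_{ij}\xi_j$ for $\xi\in\Delta$. Let $X$ consist of the cost vectors of the objective functions

$$\sum_i\gamma_i(\xi)y_i+\sum_{j\in J}\Big(\frac8\mu(1-\xi_j)-\frac\mu4\Big)q_j+\frac12\sum_iq_i',\qquad\xi\in\Delta .$$

Let $F:=\sum_{j\in J}w_jq_j$.

At $\xi=e_0$ every variable except $q_0$ has positive cost. So $q_0=1$ gives the unique solution, with $F=0$. This defines $x^0$. At $\xi=e_j$ with $j\in J$ and $S\in[B_j,T_j]$, the only available variable of negative cost is $q_j$. The value $q_j=1$ can be reached with the cost-free variables $y_i$, $i\in B_j$, and it gives $F=w_j$. Hence $v(S)$ is attained for every $S$.

It remains to show that $q_j>0$ at an optimal vertex, with $j\in J$, implies $S\in[B_j,T_j]$. Then $F\ge v(S)$ at all optimal vertices, and so at all optimal solutions.

Put $\varepsilon:=1-\xi_j$. The cost of the vertex is at most $0$, because $q_0=1$ is available. By (3.2) and $q_j\ge\mu$, the cost is at least $-\frac94+8\varepsilon$. Thus $\varepsilon<\frac12$, and so no other index in $J$ has a positive variable. Since $|\gamma_i(\xi)-\gamma_{ij}|\le2\varepsilon$, the cost is at least

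$$\Gamma+4\varepsilon-\frac\mu4,\qquad\text{where }\Gamma:=\sum_i\gamma_{ij}y_i+\frac12\sum_iq_i'.\tag{3.3}$$

Suppose $S\subseteq T_j$ and $B_j\not\subseteq S$. Then $u_j$ is not in the span of the $a_i$, $i\in B_j\cap S$. So some $q_i'$, or some $y_i$ with $i\in S\setminus B_j$, is positive. Hence $\Gamma\ge\mu/2$ and the cost is positive, a contradiction.

Suppose there is $i\in S\setminus T_j$. By (3.2),

$$\Gamma\ge-q_j-\tfrac32(1-q_j)\ge-\tfrac32+\tfrac\mu2 .$$

By (3.3) the cost exceeds $-\frac32+4\varepsilon$. But the feasible point with $y_i=2$ and $q_i'=1$ costs at most $-\frac32+4\varepsilon$. This is again a contradiction. □

**Example 3.3.** The bound $r-1$ cannot be raised, even if $F$ is only required to be concave in $y$. Let $r\ge2$ and $p=r+1$. Let $v$ equal $-1$ on the sets of size $r$ and $0$ elsewhere, so that $v$ has width $r$. If $v$ were a profile, the proof of Theorem 3.1 would make each set of size $r$ the support of a basic solution. The polyhedron $\{y\in\mathbb R^P_+:\sum_iA_iy_i=b\}$ would then have dimension at most one and at least three vertices.

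### 3.2. The leader controls the right-hand side

If the costs are fixed, the width is no longer the only obstruction.

**Theorem 3.4.** *Let $c$ in (3.1) be independent of $x$, and let $F(x,\cdot)$ be concave. Then the profile takes at most $\Phi^2$ distinct values, where $\Phi:=\sum_{l=0}^r\binom pl\le(p+1)^r$.*

*Proof.* For each $T$ choose $(\bar x,\bar y)$ and $B$ as in the proof of Theorem 3.1. Let $\sigma\in\mathbb R^r$ be an optimal dual solution of the follower's problem at $\bar x$. Put $T^*:=\{i\in P:A_i^\top\sigma\le c_i\}\supseteq T$. By duality, $\bar y\in\Psi_S(\bar x)$ for all $S\in[B,T^*]$. Hence two sets with the same pair $(B,T^*)$ have the same value.

There are at most $\Phi$ sets $B$. After a slight increase of all $c_i$, each set $T^*$ that occurs corresponds to an open cell of an arrangement of at most $p$ hyperplanes in $\mathbb R^r$. There are at most $\Phi$ such cells. □

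**Example 3.5.** The function $v(S)=\sum_{i\in S}2^i$ has width $0$ and takes $2^p$ values. If the leader controls the costs, two equations suffice to realize it, by Theorem 3.2. Under the assumptions of Theorem 3.4, at least $p/(2\log_2(p+1))$ equations are needed. We do not have a complete description of the profiles for given $r$ in this case.
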